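# TARGET PRESERVATION WITHOUT KNOWING THE RATIO: AN ENTROPY THRESHOLD FOR UNBIASED CAUSAL TRANSPORT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Transport-calibrated causal prediction-powered inference is exactly unbiased for every predictor when the target-to-source density ratio $r$ is known. We determine how much of this guarantee survives when $r$ is unknown and nothing is assumed about smoothness. Outcomes are bounded and the propensity is known. If the numbers of labels and target covariates may be random, one estimator is exactly unbiased at every law with $\mathrm{KL}(Q_X\|P_X)<\infty$. This condition is sharp: for nondecreasing $\Phi$, unbiased estimation over $\{\mathbb E_P\Phi(r)<\infty\}$ is possible if and only if $\Phi(s)$ eventually exceeds a positive multiple of $s\log s$. The price is a heavy tail, which we compute exactly. Over $\mathrm{KL}\le D$, the minimax expected excess of an unbiased estimator beyond the parameter range is the root $\Psi$ of $\Psi-\log(1+\Psi)=D$. No moment above the first can be bounded uniformly. With at most $n$ labels, unbiasedness is impossible even for $r\le2$. In that model, additional target covariates leave a worst-case bias of at least $1/3$. Random numbers of both source and target covariates reduce the minimax bias to order $1/n$, under a fixed, sufficiently large bound on the estimator's mean absolute value.

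## 1 INTRODUCTION

Exact unbiasedness lets an analyst use a predictor without believing it. In a randomized study the assignment probabilities are recorded, so labeled residuals repair any prediction error on average. Carrying the result to a new population requires a second weight, the density ratio between target and source covariates. That weight is rarely recorded.

The TC-CPI paper (Anonymous, 2027) describes both sides of this situation. With the true ratio $r$, its estimator preserves the target effect for every predictor and mixing weight. With a learned ratio it acquires a drift, and validity rests on that drift being asymptotically negligible. Structure-agnostic lower bounds show that the product of nuisance errors behind such drifts cannot be removed from the risk (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). They do not settle whether it can be removed from the mean. We ask:

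*Under which overlap condition, and at what price, can the causal target be preserved exactly when the ratio is unknown?*

Our construction stratifies on finer and finer partitions. The stratified effects converge, possibly arbitrarily slowly. However, each refinement changes the effect by the covariance of two martingale increments, one from the ratio and one from the outcome regression. These changes are absolutely summable whenever the relative entropy is finite. A randomized telescoping sum therefore needs no rate of convergence.

The converse runs the same refinements against the estimator. A sufficiently fine perturbation is invisible to any stopping rule, so an unbiased estimator can track it only through its extreme tail. The tail costs of successive perturbations add, and a random walk reweighted by its visits to zero makes their sum match the upper bound.

**Contributions.** Throughout, outcomes lie in $[0,1]$.

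1. **Target preservation with an unknown ratio.** With random sample sizes and finite relative entropy, a rarely activated correction removes the entire TC-CPI drift. A corollary covers unknown propensities (Section 3).
2. **Exact price and overlap threshold.** With known propensity, we find the exact minimax tail cost of unbiasedness. We also show that $r\log r$ is the weakest moment that permits unbiased estimation (Sections 4.1–4.2).
3. **A label barrier.** For $r\le2$, no estimator with a bounded number of labels is unbiased. We determine the best attainable order of bias in the label count, at a fixed bound on mean absolute size (Section 4.3).

Section 2 fixes the model, Section 3 gives the estimator, and Section 4 states its limits. Section 5 discusses scope, and Appendix A contains all proofs.

## 2 SETUP, ASSUMPTIONS, AND PRIOR WORK

**Three streams and one target.** Covariates lie in $[0,1]^d$. We may read from three independent iid streams:

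- labeled source observations $W_i=(X_i,T_i,Y_i)\sim P$;
- target covariates from $Q_X$;
- unlabeled source covariates from $P_X$.

Put $e(x)=P(T=1\mid X=x)$, $\mu_t(x)=\mathbb E\{Y(t)\mid X=x\}$, $\tau=\mu_1-\mu_0$ and $r=dQ_X/dP_X$. The target and the relative entropy are
$$\theta_Q=\mathbb E_Q\tau(X),\qquad \kappa=\mathrm{KL}(Q_X\|P_X)=\mathbb E_P(r\log r).$$
Norms are in $L_2(P_X)$ unless indicated.

**Assumption 2.1 (Identification).** *Consistency and conditional exchangeability hold in the source, $Q_X\ll P_X$, and the functions $\mu_t$ are common to both populations.*

**Assumption 2.2 (Bounded randomized outcomes).** *$Y\in[0,1]$, and $e$ is a known function with $\epsilon\le e\le1-\epsilon$ for some $\epsilon>0$.*

Let $\mathcal M$ be the set of all such laws, and let $\mathcal M_D$ be the subset with $\kappa\le D$. Beyond these conditions, $P_X$, $r$ and $\tau$ are unknown and arbitrary.

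**Sequential estimators.** Let $\mathcal F_L$ be generated by an independent random seed and the first $L$ entries of each stream. A sequential estimator consists of a stopping time $N$ and an $\mathcal F_N$-measurable output $S$. We require $N<\infty$ almost surely at every law in the class considered. It is *unbiased on a class* if $\mathbb E|S|<\infty$ and $\mathbb ES=\theta_Q$ throughout that class. It *uses at most $n$ labels* if $(N,S)$ does not depend on $W_{n+1},W_{n+2},\dots$. A bound on target covariates is defined in the same way.

For $D\ge0$, define $\Psi(D)\ge0$ by
$$\Psi(D)-\log\{1+\Psi(D)\}=D. \tag{1}$$
Then $\Psi(D)\sim\sqrt{2D}$ as $D\to0$, and $\Psi(D)=D+\log D+o(1)$ as $D\to\infty$.

**Relation to prior work.** Robins & Ritov (1997) showed that unknown, unrestricted weights rule out uniformly consistent estimation. Theorem 4.3(b) below is a version of their argument. Our paired perturbations are also standard in structure-agnostic lower bounds (Balakrishnan et al., 2023; Jin & Syrgkanis, 2025). Those results concern risk at a fixed sample size. We iterate the perturbations to accumulate tail mass.

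Adil & Błasiok (2025) allow arbitrary bounded outcome functions but require learnable covariate laws or ratios. Athey et al. (2026) obtain exactly unbiased weights by replaying a stochastic mechanism for the same unit, which is unavailable here. Chatterjee & Diaconis (2018) identify relative entropy as the sample-size scale for importance sampling with known weights.

Randomized telescoping is due to Rychlik (1990, 1995), McLeish (2011), and Rhee & Glynn (2015). It requires summable increments, usually obtained from a convergence rate. Our semicontinuity step adapts the argument of Jacob & Thiery (2015) for nonnegative estimators. Its iteration parallels the study of differences of semicontinuous functions (Haydon et al., 1991).

Without its constant, our martingale inequality follows from the inequalities of Fefferman and Doob (see Garsia, 1973). We obtain the constant by Burkholder's special-function method. Osękowski (2012) develops that method, including closely related sharp logarithmic inequalities. To our knowledge, the existence result, threshold, exact price and $1/n$ bias rate below are new for treatment-effect estimation.

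## 3 RANDOMIZED DRIFT CORRECTION

Fix a bounded predictor $f=(f_0,f_1)$, a bounded candidate ratio $\widetilde r\ge0$, and a mixing weight $\omega\in[0,1]$. If these are learned, condition on their independent training data. Put $\tau_f=f_1-f_0$, $g=(1-\omega)\tau_f$ and
$$V=\omega\tau_f(X)+\frac{T\{Y-f_1(X)\}}{e(X)}-\frac{(1-T)\{Y-f_0(X)\}}{1-e(X)}.$$
Then $v(X):=\mathbb E(V\mid X)=\tau(X)-g(X)$. Let $B\ge1$ bound $|V|$, $|g|$ and $\widetilde r$. With $n$ labels and $m$ target covariates, TC-CPI and its missing drift are
$$\widehat\theta=\mathbb Q_mg+\mathbb P_n(\widetilde rV),\qquad \Delta:=\theta_Q-\mathbb E\widehat\theta=\mathbb E_P\{(r-\widetilde r)v\}. \tag{2}$$

Let $\Pi_k$ partition $[0,1]^d$ into dyadic cubes of side $2^{-k}$. From the first $N_k$ fresh labeled observations and target covariates, form
$$\widehat\Delta_k=\sum_{c\in\Pi_k}\{\mathbb Q_{N_k}(c)-\mathbb P_{N_k}(\widetilde r\mathbf 1_c)\}\,\widehat v_c,\qquad \widehat\Delta_{-1}=0.$$
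Here $\widehat v_c$ is the average of $V$ in cell $c$, or zero for an empty cell. Independently draw $K=k$ with probability $p_k>0$, for $k\ge0$, and set
$$C=\frac{\widehat\Delta_K-\widehat\Delta_{K-1}}{p_K},\qquad \widetilde\theta=\widehat\theta+C. \tag{3}$$
With the remaining probability $1-\sum_kp_k$, draw no fresh data and set $C=0$.

**Theorem 3.1 (Target preservation with an unknown ratio).** *Fix $\eta\in(0,1)$. There are sequences $(N_k,p_k)$, depending only on $(B,d,\eta)$, such that the following hold at every law in $\mathcal M$ with $\kappa<\infty$.*

*(a) $\widetilde\theta$ is integrable and $\mathbb E\widetilde\theta=\theta_Q$.*

*(b) $\Pr(\widetilde\theta\ne\widehat\theta)\le\eta$. The expected numbers of extra labels and extra target covariates are each at most $\eta$.*

*(c) $\mathbb E|C|\le\|r-\widetilde r\|\,\|\tau-g\|+\eta(1+\kappa)$ whenever $r\in L_2(P_X)$.*

*(d) If $\widetilde r\equiv1$ and $f\equiv0$, then $\mathbb E|C|\le\Psi(\kappa)+\eta(1+\kappa)$.*

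Neither $f$ nor $\widetilde r$ has to be consistent. Part (c) says that the correction costs, in mean absolute value, essentially the usual upper bound on the drift.

**Running example.** Let the target be an unknown subgroup of source probability $1/R$, so that $r\in\{0,R\}$ and $\kappa=\log R$. Take $\widetilde r\equiv1$ and $f\equiv0$. At $R=10^4$, the second-moment bound in (c) can be about $100$. The entropy bound in (d) is about $11.8$.

**Corollary 3.1 (Unknown propensity).** *Keep Assumption 2.1 and $Y\in[0,1]$, but let $e\in(0,1)$ be unknown. Write $e_1=e$ and $e_0=1-e$. One sequential estimator is unbiased at all laws with $\mathbb E_Q\log(r/e_t)<\infty$ for $t=0,1$. For the ordinary average treatment effect, the condition is $\mathbb E\log[1/\{e(1-e)\}]<\infty$.*

## 4 THEORY: PRICE, THRESHOLD, AND THE LABEL BARRIER

We first show that the size of the correction is unimprovable. We then show that its entropy condition is necessary, and finally that both of its sample sizes must be unbounded.

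### 4.1 THE EXACT PRICE OF UNBIASEDNESS

Since $\theta_Q\in[-1,1]$, the quantity $\mathbb E(|S|-1)_+$ measures how far an estimator is forced outside the parameter range. Let $\mathcal U_D$ contain all sequential estimators that are unbiased on $\mathcal M_D$.

**Theorem 4.1 (Exact minimax tail cost).** *For every $D>0$ and every $t\ge1$,*
$$\inf_{S\in\mathcal U_D}\ \sup_{\mathcal M_D}\ \mathbb E(|S|-t)_+=\Psi(D). \tag{4}$$
*Moreover,*
$$\Psi(D)\le\inf_{S\in\mathcal U_D}\ \sup_{\mathcal M_D}\ \mathbb E|S-\theta_Q|\le\Psi(D)+\min\{2,\sqrt{2D}\}. \tag{5}$$
*The lower bounds hold even when $P_X$ is known to be uniform and outcomes are binary.*

The right side of (4) does not depend on $t$. A fixed amount of expectation therefore escapes beyond every cutoff, whatever the sampling budget. In particular, $\sup_{\mathcal M_D}\mathbb E|S|^p=\infty$ for every $p>1$ and every $S\in\mathcal U_D$. For large shifts, (5) gives minimax mean absolute error $D+\log D+O(1)$.

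When the nuisance errors are small, the price is a factor of two. For $0<\rho,\delta\le1$, let $\mathcal N$ contain the laws in $\mathcal M$ with $\|r-\widetilde r\|\le\rho$ and $\|\tau-g\|\le\delta$.

**Corollary 4.1 (Black-box nuisances).** *The estimator (3) is unbiased on $\mathcal N$ and satisfies*
$$\sup_{\mathcal N}\mathbb E|\widetilde\theta-\theta_Q|\le2\rho\delta+B^2n^{-1/2}+Bm^{-1/2}+\eta\{1+2\log(1+B)\}.$$
*If $\widetilde r\equiv1$ and $f\equiv0$, the minimax mean absolute error on $\mathcal N$ is exactly $\rho\delta$ over all sequential estimators. Over those unbiased on $\mathcal N$, it is exactly $2\rho\delta$.*

### 4.2 THE OVERLAP THRESHOLD

Theorem 4.1 concerns a worst case over a class. The next result asks only for integrability at each individual law.

**Theorem 4.2 (Entropy is the weakest sufficient moment).** *Let $\Phi:[0,\infty)\to[0,\infty)$ be nondecreasing. A sequential estimator that is unbiased on the laws in $\mathcal M$ with $\mathbb E_P\Phi(r)<\infty$ exists if and only if*
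$$\liminf_{s\to\infty}\frac{\Phi(s)}{s\log s}>0.$$

For example, $\mathbb E_P\{r\log^p(1+r)\}<\infty$ suffices exactly when $p\ge1$. Three overlap scales now appear. With a known ratio, unbiasedness needs only absolute continuity. With an unknown ratio, it needs the $r\log r$ moment. The efficiency bound of Anonymous (2027) involves $r^2$.

### 4.3 HOW MUCH BIAS UNLABELED DATA CAN REMOVE

Let $\mathcal B$ contain the laws in $\mathcal M$ with $r\le2$, so that overlap is no longer an obstacle. Define
$$\beta_n(M)=\inf\Big\{\sup_{\mathcal B}|\mathbb ES-\theta_Q|:\ S\text{ uses at most }n\text{ labels},\ \sup_{\mathcal B}\mathbb E|S|\le M\Big\}.$$
Both unlabeled streams are available in this definition.

**Theorem 4.3 (The label barrier).** *Let $n,m\ge1$.*

*(a) No sequential estimator using at most $n$ labels is unbiased on $\mathcal B$. The same holds for estimators using at most $m$ target covariates.*

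*(b) An estimator that is integrable on $\mathcal B$, uses at most $n$ labels, and reads no other source data has worst-case absolute bias at least $1/3$. This holds even if $Q_X$ is known.*

*(c) For every $M\ge14/\epsilon$,*
$$\frac{2^{-19}}{nM(4\log M+40)}\le\beta_n(M)\le\frac{8}{\epsilon^2nM}. \tag{6}$$

Together with Theorem 3.1, this gives three regimes on $\mathcal B$.

| Data available | Smallest worst-case bias |
|---|---|
| $n$ labels; random number of target covariates | at least $1/3$ |
| $n$ labels; random numbers of source and target covariates | $\Theta(1/n)$ for fixed $M\ge14/\epsilon$ |
| Random numbers of labels and target covariates | $0$ |

The middle row has the order of bias familiar from smooth parametric problems, although no smoothness is assumed.

## 5 DISCUSSION

Exact target preservation does not require a known ratio. With bounded outcomes, finite relative entropy and unbounded sample sizes are enough. Within the classes studied here, neither requirement can be dropped.

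The correction moves the drift into a rare, large term. It does not shorten confidence intervals, and the deep levels of (3) need very large samples. Theorem 4.1 shows that the heavy tail belongs to the problem: no other unbiased estimator has uniformly bounded variance on $\mathcal M_D$. Finite-variance guarantees of this kind therefore need a known ratio or further structure.

One gap remains. The bounds in (6) agree in $n$, but differ by a factor of order $\log M$ in the permitted size $M$.

## A PROOFS AND TECHNICAL DETAILS

For an integrable function $u$, write $u_k=\mathbb E_P(u\mid\Pi_k)$. The partition $\Pi_0$ is trivial, so $r_0=1$.

### A.1 AN ENTROPY INEQUALITY

**Lemma A.1.** *If $|u|\le1$ and $\kappa<\infty$, then*
$$\sum_{k\ge1}|\mathbb E_P(r_ku_k)-\mathbb E_P(r_{k-1}u_{k-1})|\le\Psi(\kappa).$$

*Proof.* If $\kappa=0$, then $r=1$ and every term vanishes. Otherwise put $z=\Psi(\kappa)$ and $a=1+1/z$. For $|y|\le1$ and $s\ge0$, define
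$$\gamma(y)=-|y|-a\log(1-|y|/a),\qquad G(s,y)=as\log s+s\gamma(y).$$
The function $\gamma$ is twice continuously differentiable, with
$$\gamma'(y)=\frac{y}{a-|y|},\qquad a\gamma''(y)=\frac{a^2}{(a-|y|)^2}=\{1+|\gamma'(y)|\}^2.$$
Also $0\le\gamma\le\gamma(1)=a\log(1+z)-1$. For $s>0$, the Hessian of $G(s,y)\pm sy$ is
$$\begin{pmatrix}a/s&\gamma'\pm1\\ \gamma'\pm1&s\gamma''\end{pmatrix}.$$
It has positive diagonal and nonnegative determinant. Both functions are therefore convex on $[0,\infty)\times[-1,1]$, using continuity at $s=0$.

Conditional Jensen, applied with each sign, gives
$$|\mathbb E(r_ku_k)-\mathbb E(r_{k-1}u_{k-1})|\le\mathbb EG(r_k,u_k)-\mathbb EG(r_{k-1},u_{k-1}).$$
Sum over $k$, using $G(1,u_0)\ge0$ and $\mathbb E(r_k\log r_k)\le\kappa$. By (1), the sum is at most
$$a\kappa+a\log(1+z)-1=az-1=z.\qquad\square$$

### A.2 TARGET PRESERVATION

*Proof of Theorem 3.1.* Set $u=r-\widetilde r$, $\Delta_k=\mathbb E_P(u_kv_k)$ and $\Delta_{-1}=0$.

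**Step 1: summability.** Since $\Delta_k=\mathbb E_P(uv_k)$, martingale convergence and dominated convergence give $\Delta_k\to\Delta$. Let $\mathcal V=\sum_{k\ge0}|\Delta_k-\Delta_{k-1}|$. With $u_{-1}=v_{-1}=0$,
$$\Delta_k-\Delta_{k-1}=\mathbb E_P\{(u_k-u_{k-1})(v_k-v_{k-1})\}.$$
If $u\in L_2$, Cauchy–Schwarz and orthogonality of martingale increments give $\mathcal V\le\|u\|\|v\|$.

In general, write $u=(r-1)+(1-\widetilde r)$. Apply Lemma A.1 to the first part and Cauchy–Schwarz to the second. This gives
$$\mathcal V\le B\Psi(\kappa)+\|1-\widetilde r\|\|v\|<\infty.$$
In case (d), $v=\tau$ and $\Delta_0=0$, so Lemma A.1 gives $\mathcal V\le\Psi(\kappa)$.

**Step 2: sampling error at one level.** Fix $k$, let $J=|\Pi_k|$, and use $L>J^2$ observations per stream. Put $w_c=Q_X(c)-\mathbb E_P(\widetilde r\mathbf 1_c)$, and let $\widehat w_c$ be its empirical version. Let $v_c$ be the mean of $v$ on $c$, or zero on a null cell. Then
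$$|\widehat\Delta_k-\Delta_k|\le B\sum_c|\widehat w_c-w_c|+\sum_c|w_c|\,|\widehat v_c-v_c|.$$
By Cauchy–Schwarz, the first term has expectation at most $2B^2\sqrt{J/L}$.

Given a cell count $n_c$, the mean squared error of $\widehat v_c$ is at most $2B^2/(n_c+1)$. Moreover, $\mathbb E(n_c+1)^{-1}\le1/\{LP_X(c)\}$ and $\sum_c|w_c|\le2B$. Cells with $P_X(c)\ge L^{-1/2}$ therefore contribute at most $3B^2L^{-1/4}$ in expectation.

The union $F$ of the other cells has $P_X(F)\le J/\sqrt L$. Data processing for relative entropy gives
$$Q_X(F)\le\frac{\kappa+\log2}{\log(\sqrt L/J)}.$$
These cells contribute at most $2B\{Q_X(F)+BP_X(F)\}$.

Thus $\mathbb E|\widehat\Delta_k-\Delta_k|/(1+\kappa)\to0$ as $L\to\infty$, uniformly over laws. Choose increasing $N_k$ such that
$$\mathbb E|\widehat\Delta_k-\Delta_k|\le\eta2^{-k-2}(1+\kappa).$$

**Step 3: randomization.** Take $p_k=\eta2^{-k-1}/N_k$. Then $\sum p_k\le\eta$ and $\sum p_kN_k=\eta$, which proves (b). Next,
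$$\mathbb E|C|=\sum_{k\ge0}\mathbb E|\widehat\Delta_k-\widehat\Delta_{k-1}|\le\mathcal V+\eta(1+\kappa).$$
This proves integrability, (c) and (d). Absolute summability permits telescoping, so $\mathbb EC=\lim_k\mathbb E\widehat\Delta_k=\Delta$. Equation (2) now gives (a). $\square$

*Proof of Corollary 3.1.* The preceding proof uses only that $V$ is bounded with conditional mean $v$. Apply it to the substream with $T=t$, taking $V=Y$, $g=0$ and $\widetilde r=1$. This substream is iid, and any finite part of it is collected in almost surely finite time. Its covariate ratio is $P(T=t)\,r/e_t$, which has finite relative entropy by assumption. We obtain an unbiased estimator of $\mathbb E_Q\mu_t$. Subtract the estimators for the two arms. $\square$

### A.3 PERTURBATIONS THAT NO STOPPING RULE DETECTS

Let $P_X$ be uniform. All functions below depend only on the first coordinate, and integrals are over $[0,1]$.

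A *step pair* $(r,\tau)$ consists of step functions with $r\ge0$, $\int r=1$ and $|\tau|\le1$. It defines a law with binary outcomes through $\mu_1=(1+\tau)/2$ and $\mu_0=(1-\tau)/2$. Writing $s=(2T-1)(2Y-1)$, a labeled observation has density
$$e(X)^T\{1-e(X)\}^{1-T}\,\frac{1+s\tau(X)}2. \tag{7}$$

Let $\alpha,\beta$ be step functions with $r\pm\alpha\ge0$ and $|\tau\pm\beta|\le1$. Partition $[0,1]$ into blocks of length at most $1/j$ on which all four functions are constant. On each block independently, let $\sigma$ equal a fair sign on the left half and the opposite sign on the right half. We call
$$(r+\alpha\sigma,\ \tau+\beta\sigma)$$
an *$(\alpha,\beta)$-split*. For every realization of $\sigma$, it is a step pair, and its target is $\int r\tau+\int\alpha\beta$. Write $\overline{\mathbb E}_j$ for expectation under the split, averaged over $\sigma$. Write $\mathbb E$ for expectation under the original pair.

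**Lemma A.2.** *For each fixed $L$, the averaged law on $\mathcal F_L$ converges in total variation to the original law as $j\to\infty$. Consequently, if $S$ stops almost surely at these pairs, every measurable $\varphi\ge0$ satisfies*
$$\liminf_j\overline{\mathbb E}_j\varphi(S)\ge\mathbb E\varphi(S). \tag{8}$$
*If $S$ is unbiased at the original pair and its splits, then for every $t\ge0$,*
$$\liminf_j\overline{\mathbb E}_j(|S|-t)_+\ge\mathbb E(|S|-t)_++\Big|\int\alpha\beta\Big|. \tag{9}$$

*Proof.* Each observation's density is affine in the sign of its block. The averaged joint density thus equals the original density whenever the observations occupy distinct blocks. That event has original probability tending to one, because the covariate densities are bounded. This proves convergence in total variation.

The variable $\min\{\varphi(S),L\}\mathbf 1\{N\le L\}$ is bounded and $\mathcal F_L$-measurable. Let $j\to\infty$ and then $L\to\infty$ to obtain (8).

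For (9), let $\varsigma$ be the sign of $\int\alpha\beta$ and take $\varphi(y)=(|y|-t)_++t-\varsigma y\ge0$. Unbiasedness gives $\varsigma(\overline{\mathbb E}_jS-\mathbb ES)=|\int\alpha\beta|$. Substitute this into (8). $\square$

A *coin martingale* $(R_k,U_k)_{k\le k_*}$ starts at $(1,0)$ and satisfies $R_k\ge0$ and $|U_k|\le1$. Its $k$th increment is $\pm(\alpha_k,\beta_k)$. The sign is a fresh fair coin, and $(\alpha_k,\beta_k)$ depends on earlier coins. Define its *covariation* as $\sum_k\mathbb E|\alpha_k\beta_k|$.

**Lemma A.3.** *Fix a coin martingale and a step pair equal to $(1,0)$ on an interval $I$. Suppose $S$ is unbiased at every step pair that agrees with this one off $I$ and has $\int_Ir\log r\le|I|\,\mathbb E(R_{k_*}\log R_{k_*})$. For any $t\ge0$ and $\zeta>0$, finitely many splits supported in $I$ produce a pair whose values on $I$ are distributed as $(R_{k_*},U_{k_*})$, and at which*
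$$\mathbb E(|S|-t)_+\ge|I|\sum_k\mathbb E|\alpha_k\beta_k|-\zeta.$$

*Proof.* Attach a coin history to each point of $I$, initially empty. At stage $k$, use blocks on which the history is constant. First perform the $(\alpha_k,\beta_k)$-split on the set where $\alpha_k\beta_k>0$. Then perform it on the rest of $I$. At each point, append the value of $\sigma$ from its own split to its history.

Every history class is divided exactly in half, so the values have the required distribution. By Jensen, all intermediate pairs meet the entropy bound. At each split, choose $j$ large and a realization of $\sigma$ at least as costly as the average in (9). The two splits at stage $k$ add $|I|\,\mathbb E|\alpha_k\beta_k|$, up to an arbitrarily small error. $\square$

### A.4 THE EXACT PRICE

*Proof of Theorem 4.1.* **Upper bounds.** Use (3) with $\widetilde r=1$ and $f=0$. Then $\widehat\theta$ has mean $\theta_P=\mathbb E_P\tau\in[-1,1]$ and standard deviation at most $1/(\epsilon\sqrt n)$. For $t\ge1$,
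$$(|\widetilde\theta|-t)_+\le|\widehat\theta-\theta_P|+|C|.$$
Apply Theorem 3.1(d), and let $n\to\infty$ and $\eta\to0$. For (5), add the bound
$$|\theta_P-\theta_Q|\le\mathbb E_P|r-1|\le\min\{2,\sqrt{2D}\},$$
which follows from Pinsker's inequality.

**Lower bounds.** Fix $0<z<\Psi(D)$ and an integer $J\ge2$. Put $A=J+(J-1)/z$. Let $Z_k$ be simple random walk started at zero and absorbed at $\pm J$. Let $\ell_k=\#\{i<k:Z_i=0\}$, and define
$$U_k=Z_k/J,\qquad R_k=(1-|Z_k|/A)(1-1/A)^{-\ell_k}. \tag{10}$$
A step away from zero leaves $R_k$ unchanged. Between visits to zero, $R_k$ is affine in $Z_k$. Every finite initial segment is therefore a coin martingale.

The $\ell$th excursion occurs with probability $(1-1/J)^{\ell-1}$. After its first step it lasts $J-1$ further steps in expectation. Each of those steps has $|\alpha_k\beta_k|=(1-1/A)^{-\ell}/(AJ)$. With $q=(1-1/J)/(1-1/A)<1$, the total covariation is
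$$\frac1A\sum_{\ell\ge1}q^\ell=\frac{J-1}{A-J}=z. \tag{11}$$

If absorption occurs in excursion $\ell$, then $R_\infty=(1-J/A)(1-1/A)^{-\ell}$. This event has probability $(1-1/J)^{\ell-1}/J$, so it contributes $(1-q)q^{\ell-1}$ to $\mathbb ER_\infty$. These contributions sum to one, and hence $R_k=\mathbb E(R_\infty\mid Z_0,\dots,Z_k)$.

Equation (11) gives $1/(1-q)=1+zA$. Therefore
$$\mathbb E(R_\infty\log R_\infty)=\log(1-J/A)-(1+zA)\log(1-1/A).$$
As $J\to\infty$, the right side tends to $z-\log(1+z)<D$.

Fix $J$ for which it is below $D$. By Jensen, every finite segment also has entropy below $D$, and its covariation approaches $z$ as its length grows. Lemma A.3 with $I=[0,1]$ gives $\sup_{\mathcal M_D}\mathbb E(|S|-t)_+\ge z$. Let $z\uparrow\Psi(D)$. The lower bound in (5) follows from $|S-\theta_Q|\ge(|S|-1)_+$. $\square$

*Proof of Corollary 4.1.* On $\mathcal N$ we have $|\Delta|\le\rho\delta$ and $\kappa\le\log\mathbb E_Pr^2\le2\log(1+B)$. Also $\mathbb E|\widehat\theta-\mathbb E\widehat\theta|\le B^2n^{-1/2}+Bm^{-1/2}$. The displayed bound follows from Theorem 3.1(c). Letting $n,m\to\infty$ and $\eta\to0$ gives the upper values $\rho\delta$ for $\widehat\theta$ and $2\rho\delta$ for $\widetilde\theta$.

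For the converses, take $(\rho,\pm\delta)$-splits of $(1,0)$. They lie in $\mathcal N$ and have targets $\pm\rho\delta$. By (8), the worst-case error of any estimator is at least
$$\tfrac12\mathbb E\{|S-\rho\delta|+|S+\rho\delta|\}\ge\rho\delta.$$
If $S$ is unbiased, then under the positive split $\overline{\mathbb E}_j|S-\rho\delta|=2\overline{\mathbb E}_j(\rho\delta-S)_+$. By (8) and $\mathbb ES=0$, the lower limit is at least $2\mathbb E(\rho\delta-S)_+\ge2\rho\delta$. $\square$

### A.5 THE OVERLAP THRESHOLD

The following gliding-hump argument turns unbounded costs into failure at a single law. Put $I_i=[2^{-i},2^{-i+1})$ for $i\ge1$.

**Lemma A.4.** *Start from $(1,0)$. Suppose that at every stage $i$, splits within an arbitrarily short subinterval of $I_i$ can produce a pair at which $S$ stops almost surely and $\mathbb E|S|>i+1$. Then these modifications can be chosen so that, at the limiting pair, $S$ fails to stop almost surely or is not integrable.*

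*Proof.* After stage $i$, choose $L_i$ such that
$$\mathbb E[\min\{|S|,L_i\};N\le L_i]>i+1.$$
Require all later subintervals to have total length at most $1/(2L_i^2)$. This imposes finitely many upper bounds on each length, and they can be met by geometrically decreasing choices.

Splits preserve the $P_X$-mass and $Q_X$-mass of each subinterval, both of which equal its length. The limit is therefore a valid law. Its first $L_i$ observations per stream can be coupled with those of stage $i$, with failure probability at most $1/L_i$. The displayed expectation thus exceeds $i$ at the limit, for every $i$. $\square$

*Proof of Theorem 4.2.* If the lower limit is positive, then $\mathbb E_P\Phi(r)<\infty$ implies $\kappa<\infty$, and Theorem 3.1 applies.

Suppose the lower limit is zero and $S$ is unbiased on the stated class. This class contains all step pairs. Monotonicity of $\Phi$ gives $\liminf_L\Phi(2^L)/(L2^L)=0$.

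Run (10) with $A=J=2$ for $2L$ steps. Each excursion takes two steps, after which $R$ is doubled or set to zero with equal probabilities. The final value is $2^L$ with probability $2^{-L}$ and zero otherwise. Each excursion contributes $1/2$ to the covariation, so the total is $L/2$.

At stage $i$, choose $L$ arbitrarily large with $\Phi(2^L)\le2^{-i}L2^L$. Apply Lemma A.3, with $t=0$, on a subinterval $I\subset I_i$ of length $2(i+2)/L$. This gives $\mathbb E|S|>i+1$, while
$$\int_I\Phi(r)\le|I|\Phi(0)+2(i+2)2^{-i}.$$
These costs are summable, and $r=1$ outside the chosen subintervals. The limiting law in Lemma A.4 therefore has $\mathbb E_P\Phi(r)<\infty$. This contradicts unbiasedness. $\square$

### A.6 LOWER BOUNDS WITH A BOUNDED SAMPLE SIZE

Let $S$ use at most $n$ labels, be integrable on $\mathcal B$, and have absolute bias at most $b$ there. Take a step pair in $\mathcal B$ and a finite union of intervals $F$ on which $|r-1|\le1/2$ and $|\tau|\le1/2$. For $0<a\le1/2$ and $0\le h\le1/4$, consider $(a\mathbf 1_F,h\mathbf 1_F)$-splits, using the same blocks for all $h$. They remain in $\mathcal B$. Denote their averaged expectations by $\overline{\mathbb E}_{j,h}$.

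Fix $\zeta>0$. Choose $L$ so that $E=\{N\le L,|S|\le L\}$ satisfies $\mathbb E(|S|;E^c)\le\zeta$ at the original pair. Put
$$\Gamma(h)=\overline{\mathbb E}_{j,h}(|S|;E^c).$$
For any finite set of values of $h$ and all large $j$, Lemma A.2 shows that the expectations of $S\mathbf 1_E$ and $|S|\mathbf 1_E$ change by at most $\zeta$. The split changes the target by $ah|F|$. Hence
$$\overline{\mathbb E}_{j,h}|S|\ge\mathbb E|S|+\Gamma(h)-2\zeta,\qquad \Gamma(h)\ge ah|F|-2b-2\zeta. \tag{12}$$

For fixed $\sigma$, changing $h$ affects only the $n$ labeled observations. By (7), the likelihood ratio of $h$ to $0$ is $\prod_{i\le n}(1+y_i)$. Here $y_i=0$ off $F$, and on $F$,
$$y_i=\frac{s_ih\sigma(X_i)}{1+s_i\tau(X_i)},\qquad |y_i|\le2h.$$
It follows that
$$\Gamma(h)\le\exp(2nh)\,\Gamma(0). \tag{13}$$
If $\ell>1$ and $\ell h\le1/4$, then $\log(1+y_i)\le y_i\le\ell^{-1}\log(1+\ell y_i)+\ell y_i^2$. Hölder's inequality, applied jointly in the data and $\sigma$, gives
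$$\Gamma(h)\le\exp(4n\ell h^2)\,\Gamma(0)^{1-1/\ell}\,\Gamma(\ell h)^{1/\ell}. \tag{14}$$

*Proof of Theorem 4.3(a).* Suppose $S$ is unbiased and uses at most $n$ labels. Take $h=1/(4n)$. By (12)–(13), with $\zeta$ small, some $(a\mathbf 1_F,0)$-split increases $\mathbb E|S|$ by at least $ah|F|/2$.

Let $I$ be any interval on which the current pair equals $(1,0)$. Perform $\lfloor1/(8a^2)\rfloor$ such splits. Each time choose $F\subset I$ with $|F|=|I|/2$ and $|r-1|\le1/2$ on $F$. This is possible because each split adds $a^2|I|/2$ to $\int_I(r-1)^2$. By Chebyshev's inequality, the excluded part of $I$ never exceeds $|I|/4$.

The total gain is at least $\lfloor1/(8a^2)\rfloor ah|I|/4$, which diverges as $a\to0$. Lemma A.4 produces a law in $\mathcal B$ that contradicts unbiasedness.

If $S$ uses at most $m$ target covariates, exchange the roles of $r-1$ and $\tau$. Keep $r\equiv1$, perform $(0,a\mathbf 1_F)$-splits where $|\tau|\le1/2$, and compare them with $(h\mathbf 1_F,a\mathbf 1_F)$-splits for $h=1/(4m)$. Equation (12) is unchanged. The likelihood ratio of the $m$ target observations is at most $(1+h)^m$, so (13) holds with $m$ in place of $n$. The same iteration applies. $\square$

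*Proof of Theorem 4.3(b).* Keep $Q_X$ uniform. Give the source covariates density $1+\sigma/2$, and set $\tau=\pm(\sigma/2)/(1+\sigma/2)$. Then $r\le2$, $|\tau|\le1$ and $\theta_Q=\mp1/3$.

Relative to the pair $(1,0)$, a labeled observation has likelihood ratio $1+\sigma/2\pm s\sigma/2$. This is affine in $\sigma$ and at most $2$. The averaged likelihood ratio of $n$ labels is therefore at most $2^n$, and equals one with probability tending to one. By dominated convergence, the averaged mean of $S$ has the same limit for both signs. The two targets differ by $2/3$, which proves the claim. $\square$

*Proof of the lower bound in (6).* Suppose $\sup_{\mathcal B}\mathbb E|S|\le M$. Put
$$\ell=4\log M+40,\qquad h=\frac1{8\sqrt{n\ell}},\qquad a=\frac h{1024M}.$$
The claimed lower bound equals $ah/8$. Assume for a contradiction that $b<ah/8$. Taking $|F|=1/2$ and $\zeta$ small in (12) gives $\Gamma(h)\ge ah/4$. There are two cases.

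1. If $\Gamma(0)\ge\exp(-2)\Gamma(h)$, some $(a\mathbf 1_F,0)$-split increases $\mathbb E|S|$ by at least $ah/32$. Call this a *free* step. By (13), this case always occurs when $\ell>n$.
2. Otherwise $\ell\le n$, so $\ell h\le1/8$. Since $4n\ell h^2=1/16$, equation (14) gives $\Gamma(\ell h)\ge\exp(2\ell-2-\ell/16)\Gamma(h)\ge\exp(\ell)\Gamma(h)$. Some $(a\mathbf 1_F,\ell h\mathbf 1_F)$-split then increases $\mathbb E|S|$ by at least $\exp(\ell)ah/8$. Call this a *paid* step.

Start from $(1,0)$. Continue until there have been $\lfloor1/(8a^2)\rfloor$ steps in total or, when $\ell\le n$, $\lfloor8n/\ell\rfloor$ paid steps. Every step adds $a^2/2$ to $\int(r-1)^2$. Only paid steps change $\int\tau^2$, and each adds $\ell^2h^2/2$. Both integrals stay at most $1/16$. By Chebyshev's inequality, an admissible set $F$ of length $1/2$ is always available.

If the total count is reached, the final pair has
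$$\mathbb E|S|\ge\frac1{16a^2}\cdot\frac{ah}{32}=2M.$$
If the paid count is reached, it has
$$\mathbb E|S|\ge\frac{4n}{\ell}\cdot\frac{\exp(\ell)ah}8=\frac{\exp(\ell)}{2^{17}\ell^2M}>M.$$
The last inequality uses $\exp(\ell/2)\ge\ell^2$ and $\exp(\ell/2)=\exp(20)M^2$. Both outcomes contradict the bound on $\mathbb E|S|$. $\square$

### A.7 BIAS OF ORDER $1/n$ WITH $n$ LABELS

We follow the sequence of weighted estimates, updating only after a move larger than a threshold. This device is familiar from martingale variation inequalities (Lépingle, 1976).

*Proof of the upper bound in (6).* **Step 1: binary scores and histogram ratios.** Let $H=TY/e(X)-(1-T)Y/\{1-e(X)\}$, so that $|\epsilon H|\le1$. Independently round each $\epsilon H_i$ to a sign $s_i\in\{-1,1\}$ with the same conditional mean. Then $u(X):=\mathbb E(s\mid X)=\epsilon\tau(X)$.

At level $k$, use $N_k$ observations from each unlabeled stream. Let $\widehat r_k$ be the ratio of empirical cell masses $\widehat Q(c)/\widehat P(c)$, clipped to $[0,2]$, and set it to zero if $\widehat P(c)=0$. Since $0\le r_k\le2$, on each cell
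$$P_X(c)|\widehat r_k-r_k|\le|\widehat Q(c)-Q_X(c)|+4|\widehat P(c)-P_X(c)|.$$
Thus $\mathbb E\|\widehat r_k-r_k\|_{L_1(P_X)}\le5\sqrt{|\Pi_k|/N_k}$. Choose increasing $N_k$ that make this at most $2^{-k}$, and note that $\widehat r_0=1$. Define
$$\xi_k=\frac1n\sum_{i=1}^n\widehat r_k(X_i)s_i.$$
The errors are summable and $r_k\to r$ almost surely. Hence $\xi_k\to\xi_\infty=n^{-1}\sum_ir(X_i)s_i$ almost surely, and $\mathbb E\xi_\infty=\epsilon\theta_Q$.

**Step 2: a martingale plus bounded variation.** Let $\mathcal G_k$ contain all unlabeled data, the $n$ signs, and the $\Pi_k$-cells of the labeled covariates. Take the Doob decomposition of $n^{-1}\sum_ir_k(X_i)s_i$ in this filtration. Its martingale part $\xi^{\rm mg}$, started at zero, is an average of $n$ independent martingales. Therefore
$$\sup_k\mathbb E(\xi_k^{\rm mg})^2\le\|r-1\|^2/n\le1/n.$$

For one observation, the expected absolute predictable increment is
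$$\sum_{c\in\Pi_{k-1}}\sum_{y=\pm1}\Big|\mathbb E_P\Big\{(r_k-r_{k-1})\mathbf 1_c\frac{1+yu}2\Big\}\Big|\le\mathbb E_P|(r_k-r_{k-1})(u_k-u_{k-1})|.$$
The inequality holds because $r_k-r_{k-1}$ is $\Pi_k$-measurable and has mean zero on each $c$. By Cauchy–Schwarz, these terms sum to at most $\|r-1\|\|u\|\le1$.

The errors $\widehat r_k-r_k$ add at most $2$ to the expected total variation. So $\xi_k=\xi_0+\xi^{\rm mg}_k+\xi_k^{\rm fv}$, where $\xi^{\rm fv}$ has expected total variation at most $3$.

**Step 3: delayed updates.** Fix $t>0$ and put $\overline\xi_0=\xi_0$. Set $\overline\xi_k=\xi_k$ if $|\xi_k-\overline\xi_{k-1}|>t$, and $\overline\xi_k=\overline\xi_{k-1}$ otherwise. The update times are $\mathcal G_k$-stopping times.

Write an update as $y+w$, where $y$ and $w$ are the changes in $\xi^{\rm mg}$ and $\xi^{\rm fv}$ since the preceding update. Because $|y+w|>t$,
$$|y+w|\le2|w|+4y^2/t.$$
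Indeed, either $|y|\le|w|$, or $|y+w|\le2|y|$ and $|y|>t/2$. Optional sampling bounds the expected sum of the $y^2$ by $1/n$. Consequently,
$$\mathbb E\sum_{k\ge1}|\overline\xi_k-\overline\xi_{k-1}|\le6+\frac4{nt}.$$
The sequence $\overline\xi_k$ therefore converges almost surely and in $L_1$, and $|\overline\xi_\infty-\xi_\infty|\le t$.

**Step 4: randomization.** Draw $K\ge1$ independently, with probabilities $p_k>0$, and output
$$S=\frac1\epsilon\Big\{\overline\xi_0+\frac{\overline\xi_K-\overline\xi_{K-1}}{p_K}\Big\}.$$
This uses $n$ labels and $N_K$ covariates from each unlabeled stream. It satisfies
$$\mathbb E|S|\le\frac1\epsilon\Big(7+\frac4{nt}\Big),\qquad |\mathbb ES-\theta_Q|=\frac{|\mathbb E(\overline\xi_\infty-\xi_\infty)|}{\epsilon}\le\frac t\epsilon.$$
For $M\ge14/\epsilon$, choose $t=8/(\epsilon nM)$. Then $\mathbb E|S|\le M$, and the absolute bias is at most $8/(\epsilon^2nM)$. $\square$
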